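# Gaussian Approximation and Bootstrap for Two-Timescale Linear Stochastic Approximation Beyond Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove dimension-free Berry–Esseen bounds of optimal order for linear functionals of linear two-timescale stochastic approximation (TTSA) with i.i.d. data. In dimension $d$, the fast step size may be of order $1/d$ and lie anywhere inside the mean-square stability region of the fast recursion. The error is then not close to any linear statistic, yet it remains Gaussian. With the exact variance, the rate is $n^{-1/2}$ for the average and the square root of the respective step size for each last iterate, however widely the timescales are separated. In this regime the usual multiplier bootstrap overestimates the variance by a constant factor. We introduce an antithetic bootstrap whose covariance estimate is exactly unbiased, apart from a deterministic transient. For fast steps up to a constant multiple of $1/d$ and data with enough moments, it gives confidence sets with coverage error $n^{-1/2+\delta}$. We apply the results to GTD and TDC.

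## 1 Introduction

Two-timescale stochastic approximation (Borkar 1997) updates two coupled vectors with different step sizes. Its best-known instances, GTD and TDC (Sutton et al. 2008, 2009), evaluate a policy from off-policy data at a cost linear in the number of features. Linear TTSA looks for the solution $z^\star=(\theta^\star,w^\star)\in\mathbb R^d$ of $Az=b$. Given noisy versions $(\mathbf A_k,\mathbf b_k)$ of $(A,b)$, it computes

$$z_{k+1}=z_k+\Gamma_k(\mathbf b_k-\mathbf A_kz_k),\qquad \Gamma_k=\begin{pmatrix}\beta_kI&0\\0&\gamma_kI\end{pmatrix},\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\tag{1}$$

where $z_k=(\theta_k,w_k)$ and $\beta_k<\gamma_k$.

Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006) proved central limit theorems for (1). Butyrin et al. (2025a) quantified the Gaussian approximation (GAR) in fixed dimension. They obtained rates up to $n^{-1/4}$ for martingale noise and $n^{-1/6}$ for Markov noise. They left open the construction of confidence sets with non-asymptotic guarantees.

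These results write the error as a linear statistic plus a small remainder. Relative to the linear term, the remainder can have variance of order $\gamma_nd$. But linear cost matters most when $d$ is large, and fast convergence then calls for $\gamma_n\asymp1/d$. For features of unit length, this is simply a step size of order one. In that regime linearization fails. We ask whether the error is still Gaussian, and whether its variance can still be estimated at linear cost. Our contributions are as follows.

- We prove a dimension-free Berry–Esseen bound for linear functionals of the trajectory (Theorem 1). It needs four moments and mean-square stability of the fast recursion, and $\gamma_kd$ need not be small. It yields the optimal rates $n^{-1/2}$, $\beta_n^{1/2}$ and $\gamma_n^{1/2}$ for the average, the slow iterate and the fast iterate. Theorem 2 is a version in convex distance.
- We show that the multiplier bootstrap counts the nonlinear part of the variance at least twice. Two replicas run on complementary halves of the data count it exactly once (Proposition 4).
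- We prove coverage bounds for the resulting confidence sets (Theorem 3). This solves the problem above for i.i.d. data, in dimensions up to order $n/\log n$. Markov data are covered by a batched form of (1).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $\mathsf e_i$ for the standard basis. The Kolmogorov distance is $\mathsf d_K$, and $\rho^{\rm Conv}$ is the supremum distance over convex sets. The sign $\lesssim$ hides constants that depend only on the constant $K$ below, the moment order, and the number $r$ of functionals. They never depend on $d$, $n$ or the step sizes.

**Related works.** Finite-time moment bounds for TTSA appear in Kaledin et al. (2020) and Kwon et al. (2024). Kong et al. (2025) obtain the Wasserstein rate $n^{-1/4}$ for its average. For a single timescale, Butyrin et al. (2026) prove sharp GAR rates for the average, and Cai et al. (2026) treat Markov noise. The online multiplier bootstrap goes back to Fang et al. (2018). Samsonov et al. (2024) and Butyrin et al. (2025b) prove rates for it, up to $n^{-1/2}$. To our knowledge, none of these GAR or bootstrap bounds applies when the nonlinear part carries a fixed share of the variance.

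For stochastic gradient descent with steps of order $1/d$, Ben Arous et al. (2022) derive scaling limits, and Collins-Woodfin et al. (2024) show that quadratic statistics concentrate. Proposition 3(ii) is an estimate of the latter kind. The upward bias of resampling variances goes back to Efron and Stein (1981), and El Karoui and Purdom (2018) document it in high-dimensional regression. Our correction adapts the idea of estimating a squared mean from disjoint subsamples, used for U-statistics by Wang and Lindsay (2014). It is also related to half-sampling (McCarthy 1969) and to the iterated jackknife (Houdré 1997).

## 2 Gaussian approximation without linearization

We apply Stein's method to the whole statistic. The next inequality combines resampling one observation at a time (Chatterjee 2008) with the monotonicity argument of Shao and Zhang (2019); see also Zhang (2022). We claim no novelty for it, and prove it in Appendix A.

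**Proposition 1.** *Let $W$, $W_k$, $J_k$, $0\le k<n$, be square-integrable real variables. Suppose that $(W,W_k,J_k)$ has the law of $(W_k,W,-J_k)$ for each $k$, and that $\mathbb E[\sum_kJ_k\mid W]=W$. Then, with $D_k=W-W_k$,*

$$\mathsf d_K(W,\mathcal N(0,1))\le\mathbb E\Big|1-\tfrac12\sum_kJ_kD_k\Big|+2\,\mathbb E\Big|\sum_k|J_k|D_k\Big|.$$

For TTSA, $D_k$ depends on all observations before and after time $k$. Our key observation is that both sums are themselves linear functionals of a recursion of the form (1), with the same matrices $\mathbf A_k$ and a new input. Stability of (1) therefore controls them.

## 3 GAR for TTSA with independent noise

**Assumptions and definitions.** Put

$$e_k=z_k-z^\star,\qquad\varepsilon_k=\mathbf b_k-\mathbf A_kz^\star,\qquad\tilde{\mathbf A}_k=\mathbf A_k-A,\qquad\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}.$$

Let $\mathcal F_k$ be generated by the observations with index below $k$. Fix $K\ge1$.

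**A1($p$).** *The pairs $(\mathbf A_k,\mathbf b_k)$ are i.i.d. with mean $(A,b)$. The point $z_0$ is deterministic and $|e_0|\le K$. For all unit vectors $u,v$,*

$$\|\langle u,\mathbf A_kv\rangle\|_p\le K,\qquad\|\langle u,\varepsilon_k\rangle\|_p\le K.$$

In fixed dimension, A1($p$) only asks for $p$ finite moments. In high dimension it allows $\|\mathbf A_k\|\asymp d$, as for $\mathbf A_k=\varphi_k\varphi_k^\top$ with sub-Gaussian $\varphi_k$.

**A2.** *We have $\gamma_0d\le K$, and there are matrices $0\prec Q_{22},Q_\Delta\preceq KI$ with*

$$A_{22}^\top Q_{22}+Q_{22}A_{22}-\gamma_0\,\mathbb E[\mathbf A_{k,22}^\top Q_{22}\mathbf A_{k,22}]\succeq I,\qquad\Delta^\top Q_\Delta+Q_\Delta\Delta\succeq I.$$

The second inequality is the usual Hurwitz condition. The first has a positive definite solution exactly when $w\mapsto(I-\gamma_0\mathbf A_{k,22})w$ is mean-square stable. The constant $K$ measures the stability margin.

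Below, $c>0$ is a sufficiently small constant depending only on $K$ and the moment order.

**A3.** *The positive sequences $\beta_k$, $\gamma_k$ and $\eta_k=\beta_k/\gamma_k$ are non-increasing, with $\gamma_0\le c$ and $\eta_0\le c$. Moreover, $\beta_k/\beta_{k+1}\le1+c\beta_k$ and $\gamma_k/\gamma_{k+1}\le1+c\gamma_k$.*

This allows constant steps. It also allows $\beta_k=c_\beta(k+k_0)^{-\mathsf b}$ and $\gamma_k=c_\gamma(k+k_0)^{-\mathsf a}$ for all $0\le\mathsf a\le\mathsf b<1$, with suitable constants that do not depend on $n$.

### 3.1 Moment bounds

Define, with empty products equal to $I$,

$$\Phi_{j:k}=(I-\Gamma_{k-1}\mathbf A_{k-1})\cdots(I-\Gamma_j\mathbf A_j),\qquad G_{j:k}=\mathbb E\Phi_{j:k},\qquad\mathcal H_{j:k}(S)=\mathbb E[\Phi_{j:k}^\top S\Phi_{j:k}].$$

For $\mu>0$ and $j<k$, set

$$\vartheta_k=e^{-\mu\sum_{i<k}\beta_i},\qquad h_{jk}=\beta_ke^{-\mu\sum_{j<i<k}\beta_i}+\gamma_ke^{-\mu\sum_{j<i<k}\gamma_i}.$$

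**Proposition 2.** *Assume A1(2), A2 and A3. There is $\mu=\mu(K)>0$ such that:*

1. *$\|G_{j:k}\|\lesssim\vartheta_k/\vartheta_j$ and $\|G_{j+1:k}\Gamma_j\|\lesssim h_{jk}$. For the $\theta$-rows of $G_{j+1:k}\Gamma_j$, the first summand of $h_{jk}$ suffices.*
2. *For symmetric $S$, $\|\mathcal H_{j:k}(S)\|\lesssim\|S\|$ and $\|\Gamma_j\mathcal H_{j+1:k}(S)\|\lesssim h_{jk}\|S\|$.*
3. *The kernel $h_{jk}$ is non-decreasing in $j$ and satisfies $h_{jk}\lesssim\gamma_k\vartheta_k/\vartheta_j$. Its row and column sums are $\lesssim1$.*

**Proposition 3.** *Let $q\ge2$, and assume A1($2q$), A2 and A3.*

*(i) $\sup_k\|e_k\|_{2q}\lesssim1$.*

*(ii) Let $\Psi_k(x)=\langle x,S_kx\rangle+\langle s_k,x\rangle$ be deterministic, with $\|S_k\|+|s_k|\le\omega_k$. Then*

$$\Big\|\sum_{k\le n}\big(\Psi_k(e_k)-\mathbb E\Psi_k(e_k)\big)\Big\|_q\lesssim\|\omega\|_{\ell^2}.$$

When $\gamma_kd\asymp1$, the error $|e_k|$ need not tend to zero. Part (ii) takes over the role that consistency plays in the classical proofs.

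### 3.2 GAR for linear functionals

Fix deterministic matrices $\ell_1,\dots,\ell_n\in\mathbb R^{d\times r}$. The statistic $\hat t=\sum_k\ell_k^\top z_k$ estimates $t^\star=\sum_k\ell_k^\top z^\star$. Its error is $T=\hat t-t^\star$. Put

$$u_j=\sum_{k>j}\Gamma_jG_{j+1:k}^\top\ell_k,\qquad0\le j<n.$$

Unrolling a linear recursion shows that

$$x_0=0,\quad x_{k+1}=(I-\Gamma_kA)x_k+\Gamma_kf_k\quad\Longrightarrow\quad\sum_k\ell_k^\top x_k=\sum_ku_k^\top f_k.\tag{2}$$

Let $m_k=\mathbb Ee_k=G_{0:k}e_0$. Applying (2) to $e_k-m_k$ gives the martingale representation

$$T-\mathbb ET=\sum_ku_k^\top\zeta_k,\qquad\zeta_k=\varepsilon_k-\tilde{\mathbf A}_ke_k.\tag{3}$$

The best $L^2$ approximation of (3) by a sum of functions of single observations is $\sum_ku_k^\top(\varepsilon_k-\tilde{\mathbf A}_km_k)$. Call its covariance $\Sigma_n^{\rm lin}$, and let $\Sigma_n=\operatorname{Cov}T$. Then

$$\Sigma_n-\Sigma_n^{\rm lin}=\sum_ku_k^\top\mathbb E\big[\tilde{\mathbf A}_k\operatorname{Cov}(e_k)\tilde{\mathbf A}_k^\top\big]u_k.\tag{4}$$

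We assume $\Sigma_n\succ0$, put $\bar u_k=\|u_k\Sigma_n^{-1/2}\|$, and define

$$V_n=\sum_k\bar u_k^2,\qquad L_n=V_n\max_k\bar u_k,\qquad R_n=|\Sigma_n^{-1/2}\mathbb ET|+\sum_k\bar u_k^2\vartheta_k.$$

Here $L_n$ plays the role of a Lyapunov ratio, and $R_n$ measures the effect of the initial error.

**Theorem 1.** *Assume A1(4), A2 and A3, and let $r=1$. For every $n$ and $d$,*

$$\mathsf d_K\big(\Sigma_n^{-1/2}(T-\mathbb ET),\mathcal N(0,1)\big)\lesssim L_n.$$

**Proof sketch.** Each sum in Proposition 1 equals $\sum_k\ell_k^\top x_k$ for a solution $x$ of (1) with a new input. By (2), it is a diagonal sum plus a small martingale. The predictable part of the diagonal sum is quadratic in the errors $e_k$, so it concentrates by Proposition 3(ii). Details are in Appendix D.

For several functionals, and for the bootstrap, we use a stronger step size condition. It still allows $\gamma_k\asymp1/d$.

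**A4.** *$\gamma_0d\le c$.*

**Theorem 2.** *Let $q\ge2$, and assume A1($3q$) and A2–A4. Then*

$$\rho^{\rm Conv}\big(T-\mathbb ET,\mathcal N(0,\Sigma_n)\big)\lesssim L_n^{q/(q+1)}.$$

### 3.3 GAR for the average and the last iterates

Let $\bar z_n$ be the mean of $z_k$ over $n/2<k\le n$, and let $\Sigma_\varepsilon=\operatorname{Cov}\varepsilon_k$.

**Corollary 1.** *Assume A1(4), A2 and A3. Let $n\ge2$ and $n\beta_n\ge C\log n$, with $C=C(K)$ large. Let $\ell$ be a unit vector. In each case below, $V_n\lesssim1$, $R_n\lesssim n^{-2}$ and $L_n\lesssim\sqrt\nu$. Hence $\mathsf d_K(\Sigma_n^{-1/2}T,\mathcal N(0,1))\lesssim\sqrt\nu$.*

| $\hat t$ | Non-degeneracy condition | $\nu$ |
|---|---|---|
| $\ell^\top\bar z_n$ | $\ell^\top A^{-1}\Sigma_\varepsilon A^{-\top}\ell\ge1/K$ | $1/n$ |
| $\ell^\top z_n$, with $\ell=(\ell_\theta,0)$ | $\ell^\top A^{-1}\Sigma_\varepsilon A^{-\top}\ell\ge1/K$ | $\beta_n$ |
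| $\ell^\top z_n$, with $\ell=(0,\ell_w)$ | $\ell^\top\Sigma_\varepsilon\ell\ge1/K$ | $\gamma_n$ |

*The bounds on $V_n,R_n,L_n$ also hold for $r$ orthonormal vectors, if the condition holds for every unit vector in their span. For the average over $1\le k\le n$, they hold with $R_n\lesssim n^{-1/2}\sum_k\vartheta_k$.*

**Discussion.** For a fixed polynomial schedule, $\sum_k\vartheta_k<\infty$. The full Polyak–Ruppert average then has rate $n^{-1/2}$, and $\theta_n$ has rate $n^{-\mathsf b/2}$, for every admissible pair of exponents.

Butyrin et al. (2025a) compare with the limiting covariance, and their bounds depend on the separation of the timescales. Corollary 1 shows that, for i.i.d. data, this dependence disappears once the exact variance is used. Section 4 shows how to estimate that variance.

The three rates cannot be improved. Take $\mathbf A_k=I$, $e_0=0$, and bounded noise with $\mathbb E\langle\ell,\varepsilon_k\rangle^3>0$. Then $W=\Sigma_n^{-1/2}T$ is a sum of independent terms, and $\mathbb EW^3\asymp\sqrt\nu$. Let $Z$ be standard normal, and take $f\in C_c^\infty$ with $\mathbb Ef'''(Z)\ne0$. Lindeberg's expansion gives

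$$\mathbb Ef(W)-\mathbb Ef(Z)=\tfrac16\,\mathbb EW^3\,\mathbb Ef'''(Z)+O(\nu).$$

The left side is at most $\|f'\|_{L^1}\mathsf d_K(W,Z)$ in absolute value.

## 4 Bootstrap for TTSA

### 4.1 The antithetic bootstrap

Let $(\xi_k,\xi_k')$ be i.i.d. exchangeable pairs of square-integrable multipliers, independent of the data. They have mean one and covariance $s\ne0$. The replica $z^\xi$ starts at $z_0$ and follows (1) with $\Gamma_k$ replaced by $\xi_k\Gamma_k$. Let $\hat t^{\,\xi}$ be its statistic, and write $\mathbb E^*$ for expectation given the data. Define

$$\hat\Sigma^{(s)}=s^{-1}\,\mathbb E^*\big[(\hat t^{\,\xi}-\hat t\,)(\hat t^{\,\xi'}-\hat t\,)^\top\big].$$

The usual multiplier bootstrap is the case $\xi'=\xi$, with $s>0$.

The *antithetic bootstrap* takes $\xi_k$ uniform on $\{0,2\}$ and $\xi_k'=2-\xi_k$, so that $s=-1$. A coin sends each observation to one of two replicas, which takes a double step. A pair of replicas thus costs as many updates as one run of (1). With $B$ independent pairs, let $\hat\Sigma_B$ be the symmetric part of

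$$-\frac1B\sum_{i=1}^B(\hat t^{\,\xi^{(i)}}-\hat t\,)(\hat t^{\,2-\xi^{(i)}}-\hat t\,)^\top,$$

and put $\hat\Sigma_\infty=\hat\Sigma^{(-1)}$.

**Proposition 4.** *Assume only A1(2), with arbitrary step sizes.*

*(i) The usual bootstrap satisfies $\mathbb E\hat\Sigma^{(s)}\succeq\Sigma_n+(\Sigma_n-\Sigma_n^{\rm lin})$, for every law of the multipliers.*

*(ii) The antithetic bootstrap satisfies*

$$\mathbb E\hat\Sigma_B=\Sigma_n+\sum_ku_k^\top AX_kA^\top u_k,$$

*where $X_0=e_0e_0^\top$ and $X_{k+1}=X_k-\Gamma_kAX_k-X_kA^\top\Gamma_k$.*

The extra term in (ii) does not involve the noise, and it vanishes when $e_0=0$. The reason is that $\xi_k\xi_k'=0$, so no observation appears squared in a product of the two replicas.

### 4.2 Confidence sets

Let $\chi^2_{r,1-\alpha}$ be the $(1-\alpha)$-quantile of the $\chi_r^2$ law. Put

$$\mathcal E_\alpha=\{t:(\hat t-t)^\top\hat\Sigma_B^{-1}(\hat t-t)\le\chi^2_{r,1-\alpha}\},$$

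with $\mathcal E_\alpha=\mathbb R^r$ if $\hat\Sigma_B$ is not positive definite.

**Theorem 3.** *Let $q\ge2$, and assume A1($3q$) and A2–A4. For $0<|s|\le K$,*

$$\big\|\Sigma_n^{-1/2}(\hat\Sigma^{(s)}-\mathbb E\hat\Sigma^{(s)})\Sigma_n^{-1/2}\big\|_q\lesssim L_n.\tag{5}$$

*For the antithetic bootstrap with $1\le B\le\infty$,*

$$\sup_{\alpha}\big|\mathbb P(t^\star\in\mathcal E_\alpha)-(1-\alpha)\big|\lesssim\big(L_n+R_n+V_nB^{-1/2}\big)^{q/(q+1)}.\tag{6}$$

**Proof sketch.** The bootstrap covariance is a bilinear form in the weights $u_k$. We expand it into a quadratic statistic of the original run, martingale terms, and further values of the same form. In a suitable norm, this gives an inequality that closes under A4. Details are in Appendix E.

**Discussion.** In the setting of Corollary 1, the coverage error is $\lesssim(\nu+1/B)^{q/(2q+2)}$. With $B=\infty$ and enough moments, this is $n^{-1/2+\delta}$ for the average, for any prescribed $\delta>0$. Constant steps $\beta\asymp\gamma\asymp1/d$ are allowed, and then the only sample size requirement is $n\gtrsim d\log n$.

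By (5) and Proposition 4(i), the usual bootstrap variance is inconsistent whenever $L_n\to0$ and (4) remains a fixed share of $\Sigma_n$. Section 5 shows that this happens for TDC.

### 4.3 Markov noise

Suppose that the $N$ observations are functions of a Markov chain with arbitrary initial law. Assume its $t_{\rm mix}$-step kernel has Dobrushin coefficient at most $1/4$. Put $\tau=t_{\rm mix}\lceil2\log N\rceil$ and $M=\tau\lceil\log N\rceil$. For each update in (1), skip $\tau$ observations and average the next $M$. This gives $n=\lfloor N/(M+\tau)\rfloor$ updates and discards a vanishing fraction of the data.

**Corollary 2.** *Let $q\ge2$. Assume A2–A4, and A1($3q$) without independence, with expectations taken under the stationary law. Let $n\beta_n\ge C\log n$. Let $\ell$ be a unit vector such that $\ell^\top A^{-1}\varepsilon_k$ has long-run variance at least $1/K$. For $\hat t=\ell^\top\bar z_n$, $B=\infty$ and large $N$, we have $\Sigma_n\asymp1/N$, and the coverage error is*

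$$\lesssim\big(N^{-1/2}\log^4N\big)^{q/(q+1)}.$$

*Here the constants also depend on $t_{\rm mix}$.*

## 5 Applications to TDC and GTD

Consider i.i.d. transitions with features $\varphi_k,\varphi_k'\in\mathbb R^m$, reward $r_k$ and discount $\lambda$. Let $\varrho_k$ be a bounded importance weight with conditional mean one given the state. The TD error is $\delta^{\rm TD}_k=r_k+(\lambda\varphi_k'-\varphi_k)^\top\theta_k$. TDC is

$$\theta_{k+1}=\theta_k+\beta_k\varrho_k(\delta^{\rm TD}_k\varphi_k-\lambda\varphi_k'\varphi_k^\top w_k),\qquad w_{k+1}=w_k+\gamma_k(\varrho_k\delta^{\rm TD}_k-\varphi_k^\top w_k)\varphi_k,$$

and GTD is

$$\theta_{k+1}=\theta_k+\beta_k\varrho_k(\varphi_k-\lambda\varphi_k')\varphi_k^\top w_k,\qquad w_{k+1}=w_k+\gamma_k(\varrho_k\delta^{\rm TD}_k\varphi_k-w_k).$$

Here $d=2m$. Start both algorithms at zero. Suppose that the reward, and the projections of both feature vectors on unit vectors, have bounded $L^{2p}$ norms. Suppose also that $C_\varphi=\mathbb E\varphi\varphi^\top$ and $A_\varphi=\mathbb E\varrho\varphi(\varphi-\lambda\varphi')^\top$ have bounded inverses.

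Then $|z^\star|$ is bounded, and the Cauchy–Schwarz inequality gives A1($p$) with $K$ independent of $m$. The matrix $\Delta$ equals $A_\varphi^\top C_\varphi^{-1}A_\varphi$ for TDC and $A_\varphi^\top A_\varphi$ for GTD, so it is uniformly positive definite.

For GTD, the fast inequality in A2 holds automatically, because $\mathbf A_{k,22}=I$. For TDC it follows from the least-mean-squares condition $2C_\varphi-\gamma_0\mathbb E[|\varphi|^2\varphi\varphi^\top]\succeq I/K$.

**Proposition 5.** *Run TDC from zero with $\varrho_k=1$ and constant steps. Let $\varphi_k,\varphi_k'\sim\mathcal N(0,I_m)$ and the random sign $r_k$ be independent. Suppose that $m\to\infty$, $\gamma m\to\kappa\in(0,2)$, $\beta/\gamma\to0$ and $n\beta/\log n\to\infty$. Then, for any unit linear functional of $\theta_n$ or $\bar\theta_n$,*

$$\Sigma_n/\Sigma_n^{\rm lin}\longrightarrow1+\frac{\lambda^2\kappa}{2-\kappa}.$$

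Theorem 1 applies for every $\kappa<2$. For $\lambda>0$, the linear statistic explains an arbitrarily small share of the variance as $\kappa$ approaches $2$.

For $\lambda>0$ and any fixed $\kappa>0$ allowed by A4, the three normal intervals behave differently in the limit. The one based on the linearized variance undercovers. The one based on the usual bootstrap variance overcovers. The antithetic one, with $B\to\infty$, has the nominal level.

## 6 Conclusion

Gaussian approximation for linear TTSA does not require asymptotic linearity. It holds at the optimal rate, uniformly in the dimension, throughout the interior of the fast mean-square stability region. The variance in that region is not the classical one, and antithetic replicas estimate it at linear cost.

Three limitations remain. The coverage bound is proved under A4 and not under A2 alone. Markov data are treated only after batching. Finally, the constant in A1 grows with the dimension for localized features such as tabular ones.

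# Appendices

We use three standard facts, the first two for $p\ge2$.

- Martingale differences satisfy Burkholder's inequality $\|\sum_kY_k\|_p^2\lesssim\sum_k\|Y_k\|_p^2$.
- A random vector in $\mathbb R^d$ satisfies $\|Y\|_p\le\sqrt d\,\max_i\|\langle\mathsf e_i,Y\rangle\|_p$. In particular, $\|\mathbf A_kv\|_p\le K\sqrt d\,|v|$.
- A non-negative kernel with bounded row and column sums is bounded on $\ell^2$ (Schur's test).

We write $g_k=\varepsilon_k-\mathbf A_ke_k=\zeta_k-Ae_k$, so that $e_{k+1}=e_k+\Gamma_kg_k$. We also write $\Phi_k=I-\Gamma_k\mathbf A_k$.

## A Proof of Proposition 1

Fix $x$, and let $f$ be the bounded solution of $f'(w)-wf(w)=\mathbf 1\{w\le x\}-\mathbb P(Z\le x)$. By Chen et al. (2011, Lemma 2.3), $|f'|\le1$, and $wf(w)$ is non-decreasing and bounded by one in absolute value. So $f'$ is a difference of two non-decreasing functions bounded by one.

The assumptions give

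$$\mathbb E[Wf(W)]=\tfrac12\sum_k\mathbb E\big[J_k(f(W)-f(W_k))\big].\tag{7}$$

Therefore

$$\mathbb P(W\le x)-\mathbb P(Z\le x)=\mathbb E\Big[f'(W)\Big(1-\tfrac12\sum_kJ_kD_k\Big)\Big]+\tfrac12\sum_k\mathbb E\Big[J_k\int_{W_k}^W(f'(W)-f'(t))\,dt\Big].$$

For non-decreasing $\psi$ with $|\psi|\le1$,

$$0\le\int_{W_k}^W(\psi(W)-\psi(t))\,dt\le D_k(\psi(W)-\psi(W_k)).$$

By symmetry, $\frac12\sum_k\mathbb E[|J_k|D_k(\psi(W)-\psi(W_k))]=\mathbb E[\psi(W)\sum_k|J_k|D_k]$. This is at most $\mathbb E|\sum_k|J_k|D_k|$. Apply it to both monotone parts of $f'$. ∎

## B Bounds on matrix products

**Proof of Proposition 2.** In part 3, the monotonicity and the pointwise bound are immediate. The sums over $k$ telescope, because $\beta_k\lesssim1-e^{-\mu\beta_k}$ and likewise for $\gamma_k$. The sums over $j$ telescope after using $\beta_k\le\beta_j$ and $\gamma_k\le\gamma_j$.

*Change of variables.* If $P^\top Q+QP\succeq I$ and $0\prec Q\preceq KI$, then $\|P^{-1}\|\le2K$ and $Q\succeq I/(2\|P\|)$. Hence $A_{22}$, $\Delta$ and $A$ have bounded inverses. Following Konda and Tsitsiklis (2004), we measure the fast variable from its equilibrium:

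$$Uz=(x,y),\qquad x=Q_\Delta^{1/2}\theta,\qquad y=Q_{22}^{1/2}(w+A_{22}^{-1}A_{21}\theta).$$

Both $U$ and $U^{-1}$ are bounded. The $x$-rows of $U\Gamma_j$ have norm $\lesssim\beta_j$, and its $y$-rows have norm $\lesssim\gamma_j$. Dropping the time index,

$$U\Phi U^{-1}=\begin{pmatrix}I-\beta P_{11}&-\beta P_{12}\\-\gamma N_1-\beta P_{21}&I-\gamma N_2-\beta P_{22}\end{pmatrix}.$$

The six random matrices satisfy the moment bound of A1 with a constant depending on $K$. Moreover,

$$\mathbb EN_1=0,\qquad\mathbb EP_{11}=Q_\Delta^{1/2}\Delta Q_\Delta^{-1/2},\qquad N_2=Q_{22}^{1/2}\mathbf A_{k,22}Q_{22}^{-1/2}.$$

By A2 and A3,

$$\|I-\beta\,\mathbb EP_{11}\|^2\le1-\frac{\beta}{2K},\qquad|(I-\gamma\,\mathbb EN_2)y|^2\le\mathbb E|(I-\gamma N_2)y|^2\le\Big(1-\frac\gamma K\Big)|y|^2.\tag{8}$$

Put $a=1/(4K)$ and $\mu=a/8$, and take $c\le a/8$. Below, $C$ and $M_i$ depend only on $K$. By A3,

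$$\beta_j\le\beta_ke^{c\sum_{j\le i<k}\beta_i},\qquad\gamma_j\le\gamma_ke^{c\sum_{j\le i<k}\gamma_i},\qquad\eta_j\le(1+c\beta_j)\eta_{j+1}.\tag{9}$$

*Part 1.* For small $c$, a solution of the mean recursion satisfies

$$|x_{i+1}|\le(1-a\beta_i)|x_i|+C\beta_i|y_i|,\qquad|y_{i+1}|\le(1-a\gamma_i)|y_i|+C\beta_i|x_i|.$$

Hence $\pi_i=|x_i|+(2C/a)\eta_i|y_i|$ satisfies $\pi_{i+1}\le(1-a\beta_i/2)\pi_i$. Put $\bar\pi_k=\pi_j\prod_{j\le i<k}(1-a\beta_i/2)$. Since $C\beta_i+a\beta_i/2\le a\gamma_i$, induction gives

$$|x_k|\le\bar\pi_k,\qquad|y_k|\le\bar\pi_k+|y_j|\prod_{j\le i<k}(1-a\gamma_i).$$

This bounds $G_{j:k}$. Now start at time $j+1$ from $\Gamma_jv$, with $|v|=1$. Then $\pi_{j+1}\lesssim\beta_j$ and $|y_{j+1}|\lesssim\gamma_j$. The remaining claims follow from (9).

*Part 2.* Fix $k$ and $\|S\|\le1$. Let $p_j,q_j,r_j$ be the norms of the $xx$, $xy$ and $yy$ blocks of $U^{-\top}\mathcal H_{j:k}(S)U^{-1}$.

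For any two $P,P'$ of the six matrices and deterministic $H$, Cauchy–Schwarz gives $\|\mathbb E[P^\top HP']\|\lesssim d\|H\|$. We also have $\gamma^2d\le K\gamma$, $\beta\gamma d\le K\beta$ and $\beta^2d\le K\eta\beta$. Expand $\mathcal H_{j:k}=\mathbb E[\Phi_j^\top\mathcal H_{j+1:k}\Phi_j]$ block by block, using (8) and $\mathbb EN_1=0$. For small $c$ this gives

$$\begin{aligned}p_j&\le(1-a\beta_j)p_{j+1}+C\beta_jq_{j+1}+C\gamma_jr_{j+1},\\q_j&\le(1-a\gamma_j)q_{j+1}+C\beta_jp_{j+1}+C\gamma_jr_{j+1},\\r_j&\le(1-a\gamma_j)r_{j+1}+C\beta_jq_{j+1}+C\eta_j\beta_jp_{j+1}.\end{aligned}$$

Take $M_1=4C/a$ and $M_2=2C(1+M_1)/a$. For small $c$,

$$p_j+M_1r_j+M_2\eta_jq_j\le(1-a\beta_j/2)(p_{j+1}+M_1r_{j+1}+M_2\eta_jq_{j+1}).$$

By (9), replacing $\eta_j$ by $\eta_{j+1}$ on the right costs a factor $1+c\beta_j$. Therefore $p_j\lesssim E_j:=\exp(-\frac a4\sum_{j\le i<k}\beta_i)$.

Next, $Y_j=q_j+M_1r_j$ satisfies $Y_j\le(1-a\gamma_j/2)Y_{j+1}+M_3\beta_jE_{j+1}$. Backward induction, using $\eta_{j+1}\le\eta_j$, gives

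$$Y_j\le Y_k\prod_{j\le i<k}(1-a\gamma_i/2)+(4M_3/a)\,\eta_jE_j.$$

So all three blocks are bounded. Finally, by (9),

$$\|\Gamma_j\mathcal H_{j+1:k}(S)\|\lesssim\beta_jp_{j+1}+\gamma_jY_{j+1}\lesssim h_{jk}.\qquad∎$$

## C High-order bounds on the error moments

**Lemma 1.** *Let $q=1$ or $q\ge2$, and assume A1($2q$), A2 and A3. Let $(\mathcal G_k)$ be a filtration such that $\mathbf A_k$ is independent of $\mathcal G_k$ and $(\mathbf A_k,y_k)$ is $\mathcal G_{k+1}$-measurable. Suppose that*

$$\mathbb E[|\langle v,y_k\rangle|^{2q}\mid\mathcal G_k]\le(Y_k|v|)^{2q}\quad\text{for all }v,$$

*where $Y_k$ is $\mathcal G_k$-measurable and $\|Y_k\|_{2q}\le\upsilon$. If $x_0$ is deterministic and $x_{k+1}=\Phi_kx_k+\Gamma_ky_k$, then $\sup_k\|x_k\|_{2q}\lesssim|x_0|+\upsilon$.*

**Proof.** Let $\bar x=\max_{k\le n}\|x_k\|_{2q}$, which is finite. Fix $k\le n$ and put $H_j=\mathcal H_{j:k}(I)$. Telescoping gives

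$$|x_k|^2=\langle x_0,H_0x_0\rangle+\sum_{j<k}\langle x_j,(\Phi_j^\top H_{j+1}\Phi_j-H_j)x_j\rangle+\sum_{j<k}\langle2\Phi_jx_j+\Gamma_jy_j,H_{j+1}\Gamma_jy_j\rangle.$$

We have $\|\Gamma_jH_{j+1}\|\lesssim h_{jk}$. Since $\gamma_0d\le K$, we also have $d\,\|\Gamma_jH_{j+1}\Gamma_j\|\lesssim h_{jk}$.

The $j$-th term of the first sum is the conditionally centered version of

$$-2\langle\Gamma_jH_{j+1}x_j,\mathbf A_jx_j\rangle+\langle\mathbf A_jx_j,\Gamma_jH_{j+1}\Gamma_j\mathbf A_jx_j\rangle.$$

Conditioning on $\mathcal G_j$ shows that its $L^q$ norm is $\lesssim h_{jk}\bar x^2$. The $j$-th term of the second sum equals

$$2\langle\Gamma_jH_{j+1}x_j,y_j\rangle+\langle y_j-2\mathbf A_jx_j,\Gamma_jH_{j+1}\Gamma_jy_j\rangle.$$

Its $L^q$ norm is $\lesssim h_{jk}(\bar x\upsilon+\upsilon^2)$.

For $q\ge2$, apply Burkholder's inequality to the first sum and the triangle inequality to the second. Since $\sum_jh_{jk}^2\lesssim\gamma_0$, we get

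$$\bar x^2\lesssim|x_0|^2+\sqrt{\gamma_0}\,\bar x^2+\bar x\upsilon+\upsilon^2.$$

For $q=1$, take expectations, so that the first sum vanishes. As $\gamma_0\le c$, the claim follows in both cases. ∎

**Proof of Proposition 3.** Part (i) is Lemma 1 with $y_k=\varepsilon_k$.

For (ii), put $\bar\omega_j=\sum_{k>j}h_{jk}\omega_k$. Schur's test gives $\|\bar\omega\|_{\ell^2}\lesssim\|\omega\|_{\ell^2}$. By (3), the centered linear part is a martingale whose weights are $\lesssim\bar\omega_j$. Part (i) and Burkholder's inequality give the claim for it.

For the quadratic part, take $S_k$ symmetric and set $H_j=\sum_{k=j}^n\mathcal H_{j:k}(S_k)$. Then $H_j-S_j=\mathbb E[\Phi_j^\top H_{j+1}\Phi_j]$ and $\|\Gamma_jH_{j+1}\|\lesssim\bar\omega_j$. Moreover,

$$\sum_{k\le n}\langle e_k,S_ke_k\rangle=\langle e_0,H_0e_0\rangle+\sum_{j<n}I_j,\qquad I_j=\langle e_{j+1},H_{j+1}e_{j+1}\rangle-\langle e_j,(H_j-S_j)e_j\rangle.$$

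The difference $I_j-\mathbb E[I_j\mid\mathcal F_j]$ is the conditionally centered version of

$$2\langle\Gamma_jH_{j+1}e_j,g_j\rangle+\langle g_j,\Gamma_jH_{j+1}\Gamma_jg_j\rangle.$$

Its $L^q$ norm is $\lesssim(1+\gamma_0d)\bar\omega_j$, so Burkholder's inequality bounds the sum of these differences. Finally,

$$\mathbb E[I_j\mid\mathcal F_j]=-2\big\langle e_j,\mathbb E[\mathbf A_j^\top\Gamma_jH_{j+1}\Gamma_j\varepsilon_j]\big\rangle+\text{const}.$$

The coefficient has norm $\lesssim\gamma_0d\,\bar\omega_j$, so the linear case applies to these terms. ∎

## D Proofs of the Gaussian approximation bounds

In the proofs of the two theorems we replace $\ell_k$ by $\ell_k\Sigma_n^{-1/2}$. Then $W=T-\mathbb ET$ has identity covariance. Write $\bar u=\max_k\bar u_k$. By (3) and Proposition 3(i), $V_n\gtrsim1$. Hence $\bar u\lesssim\bar uV_n^{1/2}\lesssim L_n$.

Take an independent copy $(\mathbf A_k',\mathbf b_k')$ of the data. Let $\mathcal G_k$ be generated by both sequences before time $k$. Let $W_k$ be $W$ with the $k$-th observation replaced by its copy, and set

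$$g_k'=\varepsilon_k'-\mathbf A_k'e_k,\qquad J_k=u_k^\top(g_k-g_k').$$

Given the original data, $J_k$ has mean $u_k^\top\zeta_k$. Swapping the $k$-th observation with its copy exchanges $W$ and $W_k$ and changes the sign of $J_k$. So the hypotheses of Proposition 1 hold, and

$$D_k=\sum_{j>k}\ell_j^\top\Phi_{k+1:j}\Gamma_k(g_k-g_k').\tag{10}$$

**Proof of Theorem 1.** Let $\psi(t)$ be either $t$ or $|t|$. Define

$$x_0=0,\qquad x_{k+1}=\Phi_kx_k+\Gamma_ky_k,\qquad y_k=\psi(J_k)(g_k-g_k').$$

By (10), $\sum_k\psi(J_k)D_k=\sum_j\ell_j^\top x_j$. Applying (2) with $f_k=y_k-\tilde{\mathbf A}_kx_k$ gives

$$\sum_k\psi(J_k)D_k=\sum_k\psi(J_k)J_k-\sum_k\langle u_k,\tilde{\mathbf A}_kx_k\rangle.\tag{11}$$

By A1(4), the conditional $L^2$ norm of $\langle v,y_k\rangle$ is $\lesssim\bar u(1+|e_k|)^2|v|$. Proposition 3(i) and Lemma 1 with $q=1$ give $\|x_k\|_2\lesssim\bar u$. The last sum in (11) is a martingale, so its $L^2$ norm is $\lesssim\bar uV_n^{1/2}$.

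Next, $\|J_k^2\|_2\lesssim\bar u_k^2$. Replacing each $\psi(J_k)J_k$ by its conditional mean given $\mathcal G_k$ therefore costs $\lesssim\bar uV_n^{1/2}$ in $L^2$.

For $\psi(t)=|t|$, that conditional mean is zero by symmetry. For $\psi(t)=t$, it equals $2\,\mathbb E[\langle u_k,\zeta_k\rangle^2\mid\mathcal F_k]$. This is a quadratic polynomial in $e_k$. By A1, its matrix and vector coefficients have norm $\lesssim\bar u_k^2$. The sum of these polynomials has mean $2$, and by Proposition 3(ii) its standard deviation is $\lesssim\bar uV_n^{1/2}$. We have shown

$$\Big\|1-\tfrac12\sum_kJ_kD_k\Big\|_2+\Big\|\sum_k|J_k|D_k\Big\|_2\lesssim L_n.\tag{12}$$

Proposition 1 completes the proof. ∎

**Proof of Theorem 2.** *Moments of $D_k$.* Let $x_j^{(k)}$ be $e_j$ minus its value after the $k$-th observation is replaced. Put $a_{kj}=\|x_j^{(k)}\|_{3q}^2$. This sequence satisfies the recursion in (2), with input $g_k-g_k'$ at time $k$ and input $-\tilde{\mathbf A}_ix_i^{(k)}$ at times $i>k$. Burkholder's inequality, applied to each coordinate, gives

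$$a_{kj}\lesssim d\Big(h_{kj}^2+\sum_{k<i<j}a_{ki}h_{ij}^2\Big)\lesssim\gamma_0d\Big(h_{kj}+\sum_{k<i<j}a_{ki}h_{ij}\Big).$$

Sum over $j$, or over $k$, and use A4. The row and column sums of $(a_{kj})$ are then $\lesssim1$. By (2), $\|D_k\|_{3q}^2\lesssim\bar u_k^2+\sum_ja_{kj}\bar u_j^2$. Hence

$$\|J_k\|_{3q}+\|D_k\|_{3q}\lesssim\bar u,\qquad\sum_k\|J_k\|_{3q}\|D_k\|_{3q}^2\lesssim L_n.\tag{13}$$

*Interpolation.* Let $Z\sim\mathcal N(0,I_r)$ and $\mathsf d=\rho^{\rm Conv}(W,Z)$. For a convex set $\mathcal C$, put

$$f_t(x)=\mathbb P(\sqrt{1-t}\,x+\sqrt t\,Z\in\mathcal C),\qquad\chi_t(x)=\exp\big(-\operatorname{dist}(\sqrt{1-t}\,x,\partial\mathcal C)/\sqrt t\big).$$

We use two classical facts. The $y$-neighbourhood of the boundary of a convex set has Gaussian measure $\lesssim y$ (Ball 1993). For $0<\epsilon\le1/2$, the smoothing inequality of Götze (1991, Lemma 2.11) states that

$$\mathsf d\lesssim\epsilon+\sup_{\mathcal C}|\mathbb Ef_{\epsilon^2}(W)-\mathbb P(Z\in\mathcal C)|.\tag{14}$$

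A boundary neighbourhood is a difference of two nested convex sets. The first fact therefore gives $\mathbb E\chi_t(W)\lesssim\sqrt t+\mathsf d$ for $t\le1/2$. For larger $t$ this bound is trivial.

Derivatives of $f_t$ are integrals of $\mathbf 1_{\mathcal C}$ against Hermite polynomials of mean zero. Subtracting the constant $\mathbf 1_{\mathcal C}(\sqrt{1-t}\,x)$ inside these integrals gives

$$\|\nabla^if_t(x)\|\lesssim(1-t)\,t^{-i/2}\chi_t(x),\qquad i=2,3.$$

Also, $2(1-t)\partial_tf_t=\operatorname{tr}\nabla^2f_t-\langle x,\nabla f_t\rangle$.

Apply (7) coordinatewise to $\mathbb E\langle W,\nabla f_t(W)\rangle$, and expand $\nabla f_t(W_k)$ around $W$. The Hessian term involves only the symmetric part of $I-\frac12\sum_kJ_kD_k^\top$. By (12) and polarization, it contributes $\lesssim L_n/t$ to $\partial_t\mathbb Ef_t(W)$.

A shift of length at most $\sqrt t$ changes $\chi_t$ by at most a constant factor. So the Taylor remainder contributes

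$$\lesssim t^{-3/2}\sum_k\mathbb E\Big[|J_k||D_k|^2\Big(\chi_t(W)+(|D_k|/\sqrt t)^{q-1}\Big)\Big].$$

Hölder's inequality and (13) now give

$$|\partial_t\mathbb Ef_t(W)|\lesssim L_nt^{-1}+L_nt^{-3/2}(\sqrt t+\mathsf d)^{1-1/q}+L_n^qt^{-1-q/2}.$$

Take $\epsilon=L_n^{q/(q+1)}$; we may assume $\epsilon\le1/2$. Integrate over $[\epsilon^2,1]$ and use (14). This gives $\mathsf d\lesssim\epsilon+\epsilon^{1/q}\mathsf d^{1-1/q}$, and hence $\mathsf d\lesssim\epsilon$. ∎

**Proof of Corollary 1.** We return to the unnormalized weights. Proposition 2 gives $\max_j|u_j|\lesssim\nu$ and $\sum_j|u_j|\lesssim1$. So the bounds on $V_n$ and $L_n$ follow once $\Sigma_n\gtrsim\nu$.

For $j\ge n/4$ we have $|m_j|\lesssim\vartheta_j\le n^{-3}$. Since $\Sigma_n\ge\Sigma_n^{\rm lin}$, it suffices to find $i\ge n/4$ with $\sum_{j\ge i}|\Sigma_\varepsilon^{1/2}u_j|^2\gtrsim\nu$.

Put $v_j=\sum_{k\ge j}G_{j:k}^\top\ell_k$. Then $u_j=\Gamma_jv_{j+1}$ and $v_j=\ell_j+v_{j+1}-A^\top u_j$. Telescoping and Cauchy–Schwarz give

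$$\sum_{j\ge i}|\Sigma_\varepsilon^{1/2}u_j|^2\ge\frac1{n-i}\Big|\Sigma_\varepsilon^{1/2}A^{-\top}\Big(\sum_{k\ge i}\ell_k-v_i\Big)\Big|^2.\tag{15}$$

- For either average, take $i=\lceil n/4\rceil$. Then $\sum_{k\ge i}\ell_k$ is $\ell$ times a number in $[3/4,1]$, and $|v_i|\lesssim1/(n\beta_n)$ is small. Apply (15).
- For the slow iterate, take $i=n-\lceil C_1/\beta_n\rceil$ with $C_1$ large. Then $|v_i|\lesssim e^{-\mu C_1}$. Apply (15).
- For the fast iterate, choose $i$ with $\sum_{i\le j<n}\gamma_j\in[c_1,2c_1]$, where $c_1$ is small. Then $|u_j-\gamma_j\ell|\lesssim c_1\gamma_j$ for $j\ge i$. The sum is therefore $\gtrsim\sum_{j\ge i}\gamma_j^2\gtrsim\gamma_n$.

In the three cases of the table, $|\mathbb ET|$ and each $|u_j|\vartheta_j$ are $\lesssim\sum_k|\ell_k|\vartheta_k\le n^{-3}$. As $\nu\ge1/n$, this gives $R_n\lesssim n^{-2}$. For the full average, use $|\ell_k|+|u_k|\lesssim1/n$ instead. For $r>1$, apply the variance bound to every unit vector in the span. ∎

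## E Proofs for the bootstrap

### E.1 An exact expansion

The deviation $\delta_k=z_k^\xi-z_k$ satisfies the recursion in (2) with input

$$f_k=(\xi_k-1)(g_k-\mathbf A_k\delta_k)-\tilde{\mathbf A}_k\delta_k.$$

By induction, $\mathbb E^*\delta_k=0$. Define $\delta_k'$ and $f_k'$ from $\xi'$ in the same way. For arbitrary deterministic sequences $u,v$ in $\mathbb R^d$, put

$$\mathcal B(u,v)=s^{-1}\mathbb E^*\Big[\sum_k\langle u_k,f_k\rangle\sum_k\langle v_k,f_k'\rangle\Big].$$

This form is symmetric, by exchangeability. By (2), the entries of $\hat\Sigma^{(s)}$ are its values at the columns of the weights of $T$.

Introduce the $\mathcal F_k$-measurable quantities

$$C_k=s^{-1}\mathbb E^*[\delta_k\delta_k'^\top],\qquad y_k(v)=s^{-1}\mathbb E^*\Big[\delta_k\sum_{j<k}\langle v_j,f_j'\rangle\Big].$$

For $x\in\mathbb R^d$, let $x^{[k]}$ be the sequence with entries $\Gamma_jG_{j+1:k}^\top x$ for $j<k$, and zero afterwards. Let $v^{<k}$ be $v$ with the entries from time $k$ on set to zero. Then

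$$\langle x,y_k(v)\rangle=\mathcal B(x^{[k]},v^{<k}),\qquad C_kx=y_k(x^{[k]}).\tag{16}$$

Expand the double sum in $\mathcal B$, and in each term integrate out the latest multipliers first. This gives

$$\begin{aligned}\mathcal B(u,v)={}&\sum_k\langle u_k,g_k\rangle\langle v_k,g_k\rangle+\sum_k\big\langle u_k,(s\mathbf A_kC_k\mathbf A_k^\top+\tilde{\mathbf A}_kC_k\tilde{\mathbf A}_k^\top)v_k\big\rangle\\&-\sum_k\big(\langle u_k,\tilde{\mathbf A}_ky_k(v)\rangle+\langle v_k,\tilde{\mathbf A}_ky_k(u)\rangle\big).\end{aligned}\tag{17}$$

The third sum is a martingale.

**Proof of Proposition 4.** (i) Here $s>0$ and $C_k\succeq0$. Taking expectations in (17) gives

$$\mathbb E\mathcal B(u,u)\ge\sum_k\mathbb E\langle u_k,\zeta_k\rangle^2+\sum_k\big\langle u_k,\mathbb E[\tilde{\mathbf A}_k(\mathbb EC_k)\tilde{\mathbf A}_k^\top]u_k\big\rangle.$$

The choice $u=x^{[k]}$ shows that $\mathbb EC_k\succeq\operatorname{Cov}e_k$. Insert this bound and use (4).

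(ii) For $s=-1$, the matrix in the second sum of (17) has conditional mean $-AC_kA^\top$. Put $X_k=\mathbb E[e_ke_k^\top-C_k]$. Since $g_k=\zeta_k-Ae_k$,

$$\mathbb E\mathcal B(u,v)=\sum_k\mathbb E[\langle u_k,\zeta_k\rangle\langle v_k,\zeta_k\rangle]+\sum_k\langle u_k,AX_kA^\top v_k\rangle.$$

This is the claimed formula, and it remains to identify $X_k$. Apply the formula to sequences of the form $x^{[k]}$ and use (16). We obtain

$$X_k=m_km_k^\top-\sum_{j<k}G_{j+1:k}\Gamma_jAX_jA^\top\Gamma_jG_{j+1:k}^\top.\tag{18}$$

This is the unrolled form of the stated recursion. ∎

### E.2 Proof of Theorem 3

*Step 1: means.* The $k$-th term of the second sum in (17) has conditional mean $\operatorname{tr}(C_kS_k)$, where

$$S_k=\mathbb E\big[s\mathbf A_k^\top v_ku_k^\top\mathbf A_k+\tilde{\mathbf A}_k^\top v_ku_k^\top\tilde{\mathbf A}_k\big],\qquad\|S_k\|\lesssim|u_k||v_k|.$$

Hence $|\mathbb E\mathcal B(u,v)|\lesssim(1+d\max_j\|\mathbb EC_j\|)\sum_k|u_k||v_k|$. By (16), this implies $\|\mathbb EC_k\|\lesssim\gamma_0(1+d\max_j\|\mathbb EC_j\|)$. Under A4 we conclude that $\|\mathbb EC_k\|\lesssim\gamma_0$, and so

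$$|\mathbb E\mathcal B(u,v)|\lesssim\sum_k|u_k||v_k|.\tag{19}$$

*Step 2: a norm for the fluctuations.* Write $u_k^*=\max_{j\le k}|u_j|$. To a finite family of pairs $(u^i,v^i)$, attach the profile

$$\omega_k=\sum_i\big(|u_k^i|\,v_k^{i*}+|v_k^i|\,u_k^{i*}\big).$$

Let $\Lambda$ be the smallest constant such that, for every finite family,

$$\Big\|\sum_i(\mathcal B-\mathbb E\mathcal B)(u^i,v^i)\Big\|_q\le\Lambda\|\omega\|_{\ell^2}.\tag{20}$$

This constant is finite. Indeed, the coefficients of $\mathcal B$ are at most quadratic in each observation, so they lie in $L^q$. Also, $\sum_i\sum_{j,k}|u^i_j||v^i_k|\le n\sum_k\omega_k$. Put $\Lambda'=1+\Lambda\sqrt{\gamma_0d}$.

Let $|x|=1$. Since $h_{jk}$ is non-decreasing in $j$, the pair $(x^{[k]},v^{<k})$ has profile $\lesssim h_{jk}v_k^*$ at times $j<k$, and zero afterwards. The $\ell^2$ norm of this profile is $\lesssim\sqrt{\gamma_0}\,v_k^*$.

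By (16) and (19), $|\mathbb Ey_k(v)|\lesssim v_k^*$. Applying (20) to each of the $d$ coordinates of $y_k(v)$ now gives

$$\|y_k(v)\|_q\lesssim\Lambda'v_k^*,\qquad\|C_kx\|_q\lesssim\Lambda'\gamma_0.\tag{21}$$

*Step 3: closing the inequality.* Sum (17) over a family with profile $\omega$. We bound the three centered sums in $L^q$.

The first sum splits into a martingale and a predictable part. The martingale increments have norm $\lesssim\omega_k$. The predictable terms are quadratic polynomials in $e_k$ with coefficients $\lesssim\omega_k$. By Burkholder's inequality and Proposition 3(ii), the contribution is $\lesssim\|\omega\|_{\ell^2}$.

The third sum is a martingale. By (21), it contributes $\lesssim\Lambda'\|\omega\|_{\ell^2}$.

For the second sum, write

$$\langle u_k,\mathbf A_kC_k\mathbf A_k^\top v_k\rangle=\sum_{l=1}^d\langle u_k,\mathbf A_kC_k\mathsf e_l\rangle\langle v_k,\mathbf A_k\mathsf e_l\rangle.$$

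Conditioning on $\mathcal F_k$ and using (21), its $L^q$ norm is $\lesssim\gamma_0d\,\Lambda'|u_k||v_k|$. The same holds with $\tilde{\mathbf A}_k$. So the martingale part of the second sum contributes $\lesssim\Lambda'\|\omega\|_{\ell^2}$.

Its predictable part is

$$\sum_{i,k}\operatorname{tr}(C_kS_k^i)=\sum_{i,k}\sum_{l=1}^d\mathcal B\big(\mathsf e_l^{[k]},(S_k^i\mathsf e_l)^{[k]}\big).$$

This is again a finite family of deterministic pairs. Its profile satisfies

$$\tilde\omega_j\lesssim d\sum_{k>j}h_{jk}^2\omega_k\lesssim\gamma_0d\sum_{k>j}h_{jk}\omega_k.$$

By (20) and Schur's test, it contributes $\lesssim\gamma_0d\,\Lambda\|\omega\|_{\ell^2}$.

Altogether, $\Lambda\lesssim1+(\sqrt{\gamma_0d}+\gamma_0d)\Lambda$. Under A4 this forces $\Lambda\lesssim1$. Apply (20) to two columns of $(u_k\Sigma_n^{-1/2})_k$. Their profile has norm $\lesssim\bar uV_n^{1/2}\lesssim L_n$, which proves (5).

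*Step 4: coverage.* Normalize so that $\Sigma_n=I_r$, and take $s=-1$. By (18),

$$\|X_k\|\lesssim\vartheta_k+\sum_{j<k}h_{jk}^2\|X_j\|.$$

Proposition 2 gives $\sum_jh_{jk}^2\vartheta_j\lesssim\gamma_0\vartheta_k$. Since $\gamma_0\le c$, induction yields $\|X_k\|\lesssim\vartheta_k$. Proposition 4(ii) then gives $\|\mathbb E\hat\Sigma_\infty-I_r\|\lesssim R_n$.

Each replica is an instance of (1) with data $(\xi_k\mathbf A_k,\xi_k\mathbf b_k)$. Under A4, these data satisfy A1 and A2 with $2K$ and $2Q_{22}$ in place of $K$ and $Q_{22}$. The replica has the same mean and the same weights $u_k$ as the original run. By (3) and Proposition 3(i), $\|\hat t^{\,\xi}-\hat t\,\|_{2q}^2\lesssim V_n$.

The $B$ pairs are independent given the data, so $\|\hat\Sigma_B-\hat\Sigma_\infty\|_q\lesssim V_nB^{-1/2}$. Therefore

$$\|\hat\Sigma_B-I_r\|_q\lesssim\epsilon^{1+1/q},\qquad\epsilon:=(L_n+R_n+V_nB^{-1/2})^{q/(q+1)}.$$

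We may assume $\epsilon\le1/2$. By Markov's inequality, $\|\hat\Sigma_B-I_r\|\le\epsilon$ outside an event of probability $\lesssim\epsilon$. When this bound holds,

$$\frac{|T|^2}{1+\epsilon}\le T^\top\hat\Sigma_B^{-1}T\le\frac{|T|^2}{1-\epsilon}.$$

By Theorem 2 and $|\mathbb ET|\le R_n$, the law of $|T|^2$ is within $O(\epsilon)$ of $\chi_r^2$ in Kolmogorov distance. Rescaling the argument of the $\chi_r^2$ distribution function by $1\pm\epsilon$ changes it by $O(\epsilon)$, uniformly. This proves (6). ∎

## F Markov noise and the TDC example

**Proof of Corollary 2.** Given the past before a gap, the next batch is within $N^{-2}$ of a stationary batch in total variation. So the $n$ batches can be coupled with i.i.d. stationary batches, with failure probability at most $1/N$. The quantities $\Sigma_n,L_n,R_n$ refer to this i.i.d. system. Its data satisfy A1 by Minkowski's inequality and A2 by Jensen's inequality.

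The stationary chain is $\phi$-mixing at a geometric rate. Ibragimov's inequality bounds the lag-$t$ autocovariance of any $f\in L^2$ by $2\phi(t)^{1/2}\|f\|_2^2$. Hence the batch mean of $f$ has variance $(\sigma_f^2+O(\|f\|_2^2/M))/M$, where $\sigma_f^2\lesssim\|f\|_2^2$ is the long-run variance.

Together with (3), this gives $\Sigma_n\lesssim1/(nM)$. For the matching lower bound, use (15) with $i=\lceil n/4\rceil$. For the average $\bar z_n$ we have $|v_i|\lesssim n^{-3}$, which is negligible against $M^{-1/2}$.

Thus $\Sigma_n\asymp1/(nM)\asymp1/N$. It follows that $L_n\lesssim M^{3/2}n^{-1/2}\lesssim N^{-1/2}\log^4N$ and $R_n\lesssim Mn^{-2}$. Apply Theorem 3. ∎

**Proof of Proposition 5.** Here $z^\star=0$, $A_{12}=0$ and $A_{11}=A_{21}=A_{22}=I$. Since $\mathbb E[|\varphi|^2\varphi\varphi^\top]=(m+2)I$, assumptions A1–A3 hold for large $m$, with $K$ independent of $m$.

By (3) and Propositions 2 and 3, each coordinate of $\theta_k$ has variance $\lesssim\beta$. So $\mathbb E|\theta_k|^2\lesssim\beta m\to0$, uniformly in $k$. Squaring the fast update then gives, uniformly in $k$,

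$$\mathbb E|w_{k+1}|^2=(1-2\gamma)\mathbb E|w_k|^2+\gamma^2\big(m+(m+2)\mathbb E|w_k|^2\big)+o(\gamma).$$

Hence $\mathbb E|w_k|^2\to\kappa/(2-\kappa)$, uniformly over $k\ge n/4$.

Since $A_{12}=0$, the weights are $u_k=(c_k\ell_\theta,0)$ for scalars $c_k$, and $\Sigma_n^{\rm lin}=\sum_kc_k^2$. The indices $k<n/4$ carry a vanishing share of this sum. The $\theta$-part of $\zeta_k$ is

$$r_k\varphi_k-\lambda\varphi_k'\varphi_k^\top w_k-\tilde{\mathbf A}_{k,11}\theta_k.$$

Its projection on $\ell_\theta$ has variance $1+\lambda^2\mathbb E|w_k|^2+o(1)$. Summing with the weights $c_k^2$ proves the claim. ∎
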